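# Truthful Ranking of Experts with Finitely Many Respondents

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an infinite population, Bayesian Truth Serum makes honesty a strict equilibrium and pays more to respondents who assign a higher posterior probability to the true state of nature. We determine how far these two properties can be combined with $n$ respondents, $M\ge3$ possible answers and conditionally i.i.d. types. Respondents are compared by their expected scores in the true state, and no locality, smoothness or budget condition is imposed. Truthfulness and exact ranking are compatible for all priors with $N$ states if and only if $n\ge N$. If the survey must be truthful for all priors and may ask each respondent to forecast the answers of $m$ others, the smallest worst-case probability of misranking is of order $1/\min(n,m)$ for fixed $M$. For $m=1$, the questionnaire of Bayesian Truth Serum, it equals one for every finite $n$. Finally, if posterior-to-prior ratios lie in a fixed interval $[a,b]$ with $0<a<1<b$, and the posteriors are $\varepsilon$ apart, the number of respondents needed for exact ranking is asymptotic to $\log(1/\varepsilon)/\log\rho$, where $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$.

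*Key words:* Bayesian Truth Serum, ranking experts, finite populations, universal mechanisms, moment problems

## 1 Introduction

Suppose a planner puts a multiple choice question to Bayesian respondents whose common prior she does not know. She wants honest answers, and she wants the scores to reward expertise. The Bayesian Truth Serum (BTS) of Prelec (2004) achieves both when the population is infinite. It asks for an answer and a forecast of other people's answers. It is strictly incentive compatible (IC), and its equilibrium scores are ordered by the posterior probabilities that the respondents assign to the true state of nature (PstR).

Cvitanić, Prelec, Radas and Šikić (2020), henceforth CPRS, explain why these properties come together. They show that incentive compatible payoffs that are *local*, meaning that they depend on the posteriors only through the realized state, must satisfy PstR. Under further conditions such payoffs must be logarithmic. Their theory also needs infinitely many respondents. They expect it to hold approximately in large samples, and they leave the exact finite theory open.

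We ask whether a finite survey can be truthful and rank by posteriors and, if it cannot, how close it can come. We allow arbitrary payoffs, local or not. The payoff of a type in a state is its expected score in that state. For questions with at least three answers we prove three results.

The first is an exact threshold:
$$\text{IC + PstR is attainable for all priors with } N \text{ states}\iff n\ge N .$$
The necessity holds even for a planner who knows the prior. In particular, no fixed sample size serves all priors.

The second and main result measures the failure. A questionnaire has *depth* $m$ if the honest responses depend on the prior only through the joint distribution of $m+1$ types. Asking for an answer and a joint forecast of $m$ other answers is the leading example. For surveys that are truthful for all priors, with a fixed number of answers,
$$\text{smallest worst-case probability of misranking}\ \asymp\ \frac1{\min(n,m)} .$$
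So exact truthfulness can be combined with ranking that is nearly always correct, uniformly over priors. This requires the questionnaire to grow along with the sample. The BTS questionnaire has depth one, and with it the worst-case probability of misranking is one for every finite $n$, although it is zero for $n=\infty$.

The third result concerns priors with bounded likelihood ratios whose posteriors are $\varepsilon$ apart. For these, the number of respondents needed for exact IC and PstR grows only logarithmically in $1/\varepsilon$, and we find the sharp constant. Thus the expectation of CPRS is correct for each fixed prior, but with the BTS questionnaire and exact truthfulness it fails uniformly over priors.

**Relationship to existing literature.** Truthfulness alone is well understood in finite populations. Miller, Resnick and Zeckhauser (2005) obtain it when the prior is known. Witkowski and Parkes (2012) dispense with that knowledge for binary questions. Radanovic and Faltings (2014), Kong and Schoenebeck (2018a) and Cvitanić, Prelec, Riley and Tereick (2019) treat more answers. These results do not give ranking by posteriors. Our lower bound shows that, with three or more answers, no finite answer-and-forecast mechanism can give it while remaining truthful for all priors. In the constructions we borrow from Radanovic and Faltings (2014) and Kong and Schoenebeck (2018a) the penalty on respondents who give the same answer but different forecasts. Kong and Schoenebeck (2018b) reward expertise in a different sense, based on a hierarchy of signals. The finite-population statement in CPRS (Proposition 2.2) concerns only payoffs that are both local and budget-balanced.

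It is classical that the expectation of a statistic of a bounded sample is a polynomial in the sampling probabilities. Frongillo, Kimpara and Waggoner (2022) use this to rule out the logarithmic loss, and Aznag et al. (2026) use it in multi-task peer prediction. With an unbounded random sample the logarithm can be estimated without bias; see DeGroot (1959) and, for a use in elicitation, Robertson (2026). This fact excludes the BTS payoff from a bounded survey. It does not settle our question, because PstR constrains only the order of the payoffs, and many polynomials have the right order.

Two of our arguments adapt known ideas. Varying the prior to turn incentive constraints into a pointwise identity goes back to the characterization of the logarithmic rule (Savage 1971, Bernardo 1979), and it is used in Lemma 3.1 of CPRS. Building hard priors from extremal polynomials is standard in statistics; see Wu and Yang (2016).

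Section 2 sets up the model and Section 3 states the theorems. Section 4 turns payoffs into surveys, and Section 5 concludes. Appendix A lists the classical facts we use, and Appendix B proves the theorems.

## 2 Model, Definitions and Assumptions

### 2.1 The prior and the posteriors

There are $n\ge2$ risk-neutral respondents. Respondent $r$ privately observes a type $T^r\in\{1,\dots,M\}$, his honest answer. The state of nature $\Omega$ is a point of
$$\Delta=\{\omega\in(0,1)^M:\ \omega_1+\dots+\omega_M=1\}.$$
Given $\Omega=\omega$, the types are i.i.d. with distribution $\omega$. The law $\mu$ of $\Omega$ is common knowledge among the respondents, and $E$ denotes expectation under it. Put
$$s_k=E[\omega_k],\qquad L_k(\omega)=\frac{\omega_k}{s_k}.$$
By Bayes' rule, the posterior of type $k$ is
$$z_k(\omega)=\Pr(\Omega=\omega\mid T^r=k)=\mu(\omega)L_k(\omega).$$

**Assumption 2.1** *The support of $\mu$ is finite, and the posteriors $z_1,\dots,z_M$ are pairwise distinct.*

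A *prior* always means a law satisfying this assumption, and its *states* are the points of its support. Two types with the same posterior could not strictly prefer different responses, so the second condition is necessary for strict truthfulness.

### 2.2 Surveys and their depth

A *survey* consists of a set $A$ of responses, a real score function $f(a;a^2,\dots,a^n)$ that is symmetric in the responses of the $n-1$ peers, and an honest strategy $\sigma_\mu:\{1,\dots,M\}\to A$ for each prior $\mu$. The function $f$ does not depend on $\mu$.

**Definition 2.1** *A survey is* truthful at $\mu$ *if $\sigma_\mu$ is injective and, when all peers use $\sigma_\mu$, the unique best response of each type $k$ is $\sigma_\mu(k)$. It is* truthful *if it is truthful at every prior.*

A planner who knows the prior only needs truthfulness at that prior, and may design $f$ for it.

**Definition 2.2** *A survey has* depth $m$ *if $\sigma_\mu=\sigma_{\mu'}$ whenever $\mu$ and $\mu'$ have the same moments of order at most $m+1$. Every survey has depth $\infty$.*

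These moments carry the same information as the joint law of $m+1$ types. The *$m$-forecast questionnaire* asks a respondent for his type and for his belief about the joint law of the types of $m$ other people. It has depth $m$, and for $m=1$ it is the questionnaire of BTS.

### 2.3 Equilibrium payoffs and ranking

The *equilibrium payoff* of type $k$ in state $\omega$ is
$$F_k(\omega)=\sum_{k_2,\dots,k_n}\omega_{k_2}\cdots\omega_{k_n}\,f\big(\sigma_\mu(k);\sigma_\mu(k_2),\dots,\sigma_\mu(k_n)\big).\tag{2.1}$$
This is the expected score, in that state, of the honest response of type $k$. With infinitely many peers there is no sampling noise, and the corresponding quantity is the realized payoff studied by CPRS.

**Lemma 2.1** *Each $F_k$ is a polynomial of degree at most $n-1$, determined by $f$ and $\sigma_\mu$. If the survey is truthful at $\mu$, then*
$$E\big[L_k(F_k-F_j)\big]>0\qquad\text{for all }k\ne j.\tag{2.2}$$

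**Proof:** The first claim is read from (2.1). By conditional independence, type $k$ expects $\sum_\omega z_k(\omega)F_j(\omega)=E[L_kF_j]$ from the response $\sigma_\mu(j)$. ∎

**Definition 2.3** *A state $\omega$ of $\mu$ is* misranked *if $z_k(\omega)>z_j(\omega)$ and $F_k(\omega)\le F_j(\omega)$ for some $k,j$. The survey* ranks by posteriors at $\mu$ *if no state is misranked. Its* ranking error *is the supremum over priors $\mu$ of the $\mu$-probability of the misranked states.*

**Remark 2.1** The score stands for whatever the respondents value, such as money or the probability of being retained as an expert. The definition concerns expected rewards in a given state. It does not concern the order of realized scores in one sample, or statistics that the planner computes without rewarding anyone for them.

## 3 Possible equilibrium payoffs

### 3.1 Benchmark examples

The logarithmic payoff $F_k=\log L_k$ has the right order in every state. It also satisfies (2.2), since the left-hand side is then the relative entropy $\mathrm{KL}(z_k\|z_j)$. Up to a term common to all types, this is the payoff of BTS. It is not a polynomial.

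Each of the two properties is easy to obtain separately in degree one. The payoff $F_k=L_k$ has the right order. For incentives, let $y_k(l)=E[L_k\omega_l]$ be the probability that type $k$ assigns to a peer having type $l$, and take
$$F_k(\omega)=\sum_l\omega_l\log y_k(l),\tag{3.1}$$
as in Miller, Resnick and Zeckhauser (2005). If $y_k=y_j$, then $L_k-L_j$ is orthogonal to every $\omega_l$, hence to itself, contrary to Assumption 2.1. So (3.1) satisfies (2.2) by the Gibbs inequality.

With two answers there is no conflict. In that case $L_1-1=s_2(L_1-L_2)$, so
$$E[L_1(L_1-L_2)]=s_2E[(L_1-L_2)^2]>0,$$
and likewise for type 2. Thus $F_k=L_k$, the payoff of the Peer Truth Serum (Faltings, Jurca and Radanovic 2017), has both properties. By Proposition 4.1 below, two respondents suffice. From now on, $M\ge3$.

**Example 3.1** Let $n=2$ and $M=3$, with three equally likely states
$$(0.01,\,0.11,\,0.88),\qquad(0.11,\,0.21,\,0.68),\qquad(0.18,\,0.28,\,0.54).$$
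They lie on a line. Type 1 has a higher posterior than type 2 in the second and third states, so ranking makes the affine function $F_1-F_2$ positive on the segment between them. The posterior mean of $\Omega$ for type 2 lies on this segment, since its first coordinate is about $0.124$. Hence type 2 gains by claiming to be type 1.

### 3.2 When is exact ranking possible?

**Theorem 3.1** *Let $M\ge3$ and $n\ge2$.*

*(i) There is a truthful survey with $n$ respondents that ranks by posteriors at every prior with at most $n$ states.*

*(ii) For each $N>n$ there is a prior, uniform on $N$ states, at which no survey with $n$ respondents both is truthful and ranks by posteriors.*

In the prior of part (ii), type 2 is a better expert than type 1 in only one state, and he considers that state very unlikely. To keep him honest, the planner must give him a very large advantage there. A polynomial of degree below $N-1$ cannot be large in that state while staying moderate in all the others.

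### 3.3 The smallest ranking error

For $1\le m\le\infty$, let $e(n,m)$ be the infimum of the ranking error over all truthful surveys of depth $m$ with $n$ respondents. The following is our main result.

**Theorem 3.2** *Let $M\ge3$, $n\ge2$, $1\le m\le\infty$, and put $d=\min(n-1,m)$. Then*
$$\frac1{d+2}\ \le\ e(n,m)\ \le\ \frac{22M^3}{d+2}.$$
*When the upper bound is less than one, it is met by a survey that uses the $d$-forecast questionnaire. If $d=1$, then $e(n,m)=1$. In particular, every truthful survey that uses the BTS questionnaire and finitely many respondents has ranking error one.*

The upper bound holds whatever the number of states, however rare some answers are, and however close the posteriors are. Incentive compatibility is exact and strict throughout.

For the lower bound, we let two posteriors approach each other. Their two incentive constraints merge into an equality, which must hold for all priors that the questionnaire cannot tell apart. This forces $L_1D$ to be a polynomial of degree at most $m+1$, where $D$ is the limit of the normalized payoff difference. BTS meets this requirement because its $D$ contains the factor $1/L_1$, the derivative of the logarithm. In a finite survey $D$ is itself a polynomial, so its degree is at most $m$. Respondents beyond the first $m+1$ are then of no help.

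For the upper bound, duality reduces the problem to satisfying one weighted sum of incentive constraints at a time. Gauss quadrature then locates a set of states, of small probability under every prior consistent with the responses, on which it is enough to reverse the ranking.

### 3.4 Ranking when posteriors are separated

Fix $0<a<1<b$. For $0<\varepsilon<1$, let $\mathcal P(\varepsilon)$ be the class of priors such that $a\le L_k\le b$ in every state for every $k$, and
$$\mathrm{TV}(z_k,z_j)=\tfrac12E|L_k-L_j|\ge\varepsilon\qquad\text{for all }k\neq j.$$
Let $n^*(\varepsilon)$ be the least $n$ such that, for each $\mu\in\mathcal P(\varepsilon)$, some survey with $n$ respondents is truthful and ranks by posteriors at $\mu$. The survey may be designed for $\mu$.

**Theorem 3.3** *Let $M\ge3$ and $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. Then*
$$\lim_{\varepsilon\to0}\frac{n^*(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\log\rho}.$$
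*Moreover, a single survey with $1+\lceil\log(6/\varepsilon)/\log\rho\rceil$ respondents is truthful and ranks by posteriors at every prior in $\mathcal P(\varepsilon)$. It asks each respondent only for his type and for the vector $(s_1,\dots,s_M)$.*

So, to leading order, a planner who knows only $a$, $b$ and $\varepsilon$ needs no more respondents than one who knows the prior. When no answer is rare, the BTS questionnaire gives the same order of growth.

**Corollary 3.1** *Fix $M$ and $0<\delta<1/M$. A survey with the BTS questionnaire and $O(\log(2/\varepsilon))$ respondents is truthful and ranks by posteriors at every prior whose posteriors are at least $\varepsilon$ apart and whose states have all coordinates at least $\delta$.*

Separation alone is not enough. For $M=3$ and every $n$, there are priors with posteriors at least $0.49$ apart at which truthfulness and ranking are incompatible; see Remark 7.1.

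## 4 Implementation

We now show that polynomials satisfying (2.2) can be implemented without knowing the prior. Let $\mathcal P$ be a class of priors and $\theta(\mu)$ a function of the prior. Suppose that for each value of $\theta$ we have polynomials $F^\theta_1,\dots,F^\theta_M$ of degree at most $n-1$, and that $F^{\theta(\mu)}$ satisfies (2.2) for every $\mu\in\mathcal P$.

**Proposition 4.1** *(i) There is a survey with honest responses $(k,\theta(\mu))$ that is truthful at every $\mu\in\mathcal P$ and has payoffs $F^{\theta(\mu)}$.*

*(ii) Let $1\le m<\infty$, and let $\theta(\mu)$ depend only on the moments of order at most $m+1$. Let $\mathcal E$ be a set of sequences of $n_0$ types, each containing all $M$ types, and let $W(\omega)$ be its probability in state $\omega$. If $F_k^\theta=WV_k^\theta$ with $\deg V^\theta_k\le n-1-n_0$, then the $m$-forecast questionnaire can be used instead.*

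**Proof:** A polynomial of degree at most $\ell$ is the conditional expectation of a function of $\ell$ types: replace the monomial $\omega_{k_1}\cdots\omega_{k_i}$ by the indicator that the first $i$ types are $k_1,\dots,k_i$. We call this function its *estimator*. We define the scores for a fixed order of the peers and then average over all orders.

(i) Let $\theta'$ be the value declared by the first peer. A respondent who declares $(j,\theta)$ receives the estimator of $F_j^{\theta'}$ evaluated at the peers' declared types, minus one if $\theta\ne\theta'$. Against honest peers, type $k$ expects
$$E\big[L_kF_j^{\theta(\mu)}\big]-\mathbf 1\{\theta\ne\theta(\mu)\}.$$
By (2.2), the unique maximizer is $(k,\theta(\mu))$.

(ii) Let $Y_k$ be the honest forecast of type $k$. The list $Y_1,\dots,Y_M$ determines $\theta(\mu)$. Indeed, the identities $s_ky_k(j)=s_jy_j(k)>0$ determine $s$, and the products $s_kY_k$ give the joint law of $m+1$ types.

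Suppose that the types declared by the first $n_0$ peers form a sequence in $\mathcal E$, and that their forecasts are the honest ones for some prior. The planner then computes $\theta$. She pays a respondent who declares $(j,Y)$ the estimator of $V_j^\theta$, evaluated at the declared types of the remaining peers. Otherwise she pays zero. In either case, if the first peer declared $(j,Y')$ with the same $j$, she subtracts $|Y-Y'|^2$.

Against honest peers, type $k$ expects
$$E\big[L_kF_j^{\theta(\mu)}\big]-y_k(j)\,|Y-Y_j|^2 .$$
The unique maximizer is $(k,Y_k)$. In both parts the penalties vanish in equilibrium, so the payoffs are as claimed. ∎

**Remark 4.1** Exact budget balance costs one extra respondent. With $n+1$ respondents, run the survey on each group of $n$, and charge its total payments to the person left out. That charge does not depend on his response. All payoff differences are multiplied by $n$, so incentives and rankings are unchanged.

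## 5 Conclusions

With three or more answers, a finite survey cannot be truthful and rank by posteriors at all priors. Exact ranking at all priors with $N$ states requires $N$ respondents, and logarithmically many suffice for separated posteriors with bounded likelihood ratios. Over all priors, the ranking error of a truthful survey can be made small exactly when both the sample and the depth of the questionnaire are large. The ability of BTS to achieve both goals for all priors with one forecast is special to the infinite population.

Several questions remain. We have not determined how $e(n,m)$ depends on $M$. Our constructions use the common prior exactly, and we have not controlled the variance of their scores or their other equilibria. It would also be useful to know the best ranking error when scores are bounded and honesty must win by a prescribed margin.

## 6 Appendix A: Classical facts

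For (A1) and (A2) see Szegő (1975, Sections 3.4 and 3.41). For (A3) see Rivlin (1990).

**(A1) Gauss quadrature.** Let $t$ be a real random variable taking finitely many values, at least $q$ of them. There are nodes $t_1<\dots<t_q$ and positive weights $\lambda_i$ such that $E[P(t)]=\sum_i\lambda_iP(t_i)$ for every polynomial $P$ of degree at most $2q-1$.

**(A2) Chebyshev–Markov–Stieltjes inequalities.** The indicator of $(-\infty,t_i]$ has a polynomial majorant on $\mathbb R$, of degree at most $2q-2$, that agrees with it at all the nodes. The same holds for $[t_i,\infty)$. Hence any random variable $t'$ with the same moments as $t$ up to order $2q-2$ satisfies
$$\Pr(t'\le t_i)\le\lambda_1+\dots+\lambda_i,\qquad\Pr(t'\ge t_i)\le\lambda_i+\dots+\lambda_q.$$
Adding the first inequality at $i+1$ to the second at $i-1$ gives
$$\Pr(t_{i-1}\le t'\le t_{i+1})\le\lambda_{i-1}+\lambda_i+\lambda_{i+1}.\tag{6.1}$$

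**(A3) Chebyshev polynomials and Markov's inequality.** The Chebyshev polynomial $C_d$ satisfies $|C_d|\le1$ on $[-1,1]$, and it takes the values $\pm1$ alternately at $d+1$ points of that interval. With $\rho$ as in Theorem 3.3,
$$\tfrac12\rho^d\le C_d\Big(\frac{b+a}{b-a}\Big)\le\rho^d.$$
A polynomial $P$ of degree at most $d$ on an interval of length $\ell$ satisfies $\sup|P'|\le(2d^2/\ell)\sup|P|$.

We also use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, and Carathéodory's theorem that a point of the convex cone generated by a subset of $\mathbb R^p$ is a nonnegative combination of at most $p$ of its elements.

## 7 Appendix B: Proofs

### 7.1 A family of priors

The lower bounds involve only types 1 and 2. We first show that their likelihood ratios can be prescribed.

Let $(X,Y)$ take finitely many values in $(0,b]^2$, with $b>1$ and $EX=EY=1$. Fix $0<\beta<1/(2b)$ and distinct numbers $\beta_3,\dots,\beta_M\in(0,\beta]$ with sum $\bar\beta$. Let $s$ be the probability vector proportional to $(\bar\beta,\bar\beta,1,\dots,1)$, and put
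$$L_1=X,\qquad L_2=Y,\qquad L_k=1-\beta_k(X+Y-2)\ \ (k\ge3),\qquad\omega_k=s_kL_k.\tag{7.1}$$
For $k\ge3$ we have $|L_k-1|\le2\beta b<1$. Also $\sum_ks_kL_k=1$ and $E\omega_k=s_k$. So (7.1) defines a law on $\Delta$ with likelihood ratios $L_k$. The state is an injective affine function of $(X,Y)$, and this function does not depend on the law of $(X,Y)$.

Let $\nu$ be a nondegenerate, finitely supported law on $(0,b]$ with mean one, and let $0<\xi<1$. Denote by $\mu(\nu,\xi)$ the law (7.1) with
$$X=x\sim\nu,\qquad Y=Y_\xi(x)=(1-\xi)x+\xi.$$
The functions $L_k-1$ are distinct multiples of $x-1$, so $\mu(\nu,\xi)$ is a prior. Its states lie on a line parametrized by $x$, and $L_1-L_2=\xi(x-1)$.

Along this line, $D_\xi=F_1-F_2$ is a polynomial in $x$ of degree at most $n-1$. If the survey is truthful at $\mu(\nu,\xi)$, then (2.2) gives
$$E_\nu[xD_\xi]>0>E_\nu[Y_\xi D_\xi].\tag{7.2}$$

**Lemma 7.1** *Let $d\ge1$, and let $p_0,\dots,p_{d+1}$ be positive with sum one. There are points $0<x_0<1<x_1<\dots<x_{d+1}$ such that $\nu=\sum_ip_i\delta_{x_i}$ has mean one and the following holds. For each $\xi\in[0,x_0]$ there are $c_1,\dots,c_{d+1}>0$ with*
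$$E_\nu[Y_\xi D]=\sum_{i=1}^{d+1}c_iD(x_i)\qquad\text{for all polynomials }D\text{ of degree at most }d.\tag{7.3}$$

**Proof:** Choose $0<u_1<\dots<u_{d+1}$ with $\sum_{i\ge1}p_iu_i=p_0$. Let $\ell_i$ be the value at $-1$ of the $i$-th Lagrange basis polynomial for these nodes. Choose $x_0\in(0,1)$ so small that $2x_0p_0|\ell_i|<p_i$ for all $i\ge1$, and put $x_i=1+(1-x_0)u_i$. Then $\nu$ has mean one.

The affine map $u\mapsto1+(1-x_0)u$ sends $-1$ to $x_0$, so $D(x_0)=\sum_{i\ge1}\ell_iD(x_i)$. Thus (7.3) holds with
$$c_i=p_iY_\xi(x_i)+p_0Y_\xi(x_0)\,\ell_i.\tag{7.4}$$
These numbers are positive because $Y_\xi(x_i)>1$ and $0<Y_\xi(x_0)\le2x_0$. ∎

Whenever we use this lemma, we take $b=x_{d+1}$ in (7.1).

### 7.2 Proof of Theorem 3.1

(i) Suppose $\mu$ has $N\le n$ states. Choose a linear function of $\omega$ that takes distinct values at them. Lagrange interpolation in that function gives polynomials $F_k$ of degree at most $N-1$ that equal $\log L_k$ in every state. They satisfy (2.2) and have the right order. For priors with more than $n$ states, use (3.1). Now apply Proposition 4.1(i) with $\theta(\mu)=\mu$.

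(ii) Apply Lemma 7.1 with $d=N-2\ge n-1$ and equal weights, and take the prior $\mu(\nu,\xi)$ with $\xi=x_0$. If a survey is truthful at this prior, (7.2) and (7.3) give $D_\xi(x_i)<0$ for some $i\ge1$. Since $L_1>L_2$ at $x_i$, that state is misranked. ∎

**Remark 7.1** The posteriors need not be close. Let $M=3$, $\xi=1/2$ and $d=n-1$. For large $B$ and $1\le i\le n$, put
$$x_i=B^i,\qquad p_i=\frac{1-1/B}{nB^i},\qquad p_0=1-\sum_{i\ge1}p_i,\qquad x_0=\frac1{Bp_0}.$$
This law has mean one. Let $\ell_i$ be the Lagrange coefficients that express $D(x_0)$ through $D(x_1),\dots,D(x_n)$. As $B\to\infty$, we have $\ell_1\to1$, $\ell_i\to0$ for $i\ge2$, $p_0Y_\xi(x_0)\to1/2$, and $p_iY_\xi(x_i)\to1/(2n)$ for $i\ge1$. So the numbers (7.4) are eventually positive, and the proof of (ii) applies. Since $\beta<1/(2B^n)$ tends to zero, the total variation distances for the pairs $(z_1,z_2)$, $(z_2,z_3)$ and $(z_1,z_3)$ tend to $1/2$, $1/2$ and $1$.

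### 7.3 Proof of Theorem 3.2: the lower bounds

Fix a truthful survey of depth $m$. Take $\nu$ from Lemma 7.1, with $d=\min(n-1,m)$ and weights to be chosen later. For $0<\xi<1$, let $D_\xi$ be the payoff difference at the prior $\mu(\nu,\xi)$. By (7.2) it is nonzero.

Fix a norm on the polynomials of degree at most $n-1$. Along some sequence $\xi\to0$, the polynomials $D_\xi/\|D_\xi\|$ converge to a polynomial $D\ne0$. Passing to the limit in (7.2) gives
$$E_\nu[xD]=0.\tag{7.5}$$
Subtracting the two expectations in (7.2) gives $\xi E_\nu[(x-1)D_\xi]>0$, and therefore
$$E_\nu[(x-1)D]\ge0.\tag{7.6}$$

*Step 1: $\deg D\le d$.* This is clear if $d=n-1$, so let $d=m$. Let $\Lambda_0,\dots,\Lambda_{d+1}$ be the Lagrange basis for all $d+2$ nodes $x_0,\dots,x_{d+1}$. For $y\in(0,b]$, the signed measure
$$\chi=\delta_y-\sum_{i=0}^{d+1}\Lambda_i(y)\,\delta_{x_i}$$
annihilates the polynomials of degree at most $m+1$. So for small $\kappa>0$, the measure $\nu'=\nu+\kappa\chi$ is a probability law with the same moments as $\nu$ up to order $m+1$.

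The state is affine in $x$. Hence, for every $\xi$, the priors $\mu(\nu',\xi)$ and $\mu(\nu,\xi)$ have the same moments up to that order. They therefore have the same honest responses and the same polynomial $D_\xi$. The survey is truthful at both, so (7.5) also holds for $\nu'$, with the same $D$. Subtracting,
$$yD(y)=\sum_{i=0}^{d+1}\Lambda_i(y)\,x_iD(x_i)\qquad\text{for all }y\in(0,b].$$
The right-hand side has degree at most $d+1$ in $y$. As $D$ is a polynomial, $\deg D\le d$.

*Step 2: a misranked state.* By (7.5) and (7.3) with $\xi=0$, we have $\sum_{i\ge1}c_iD(x_i)=0$. A nonzero polynomial of degree at most $d$ cannot vanish at all of $x_1,\dots,x_{d+1}$, so $D(x_i)<0$ for some $i\ge1$. Then $D_\xi(x_i)<0$ for small $\xi$ in the sequence, and the state $x_i$ of $\mu(\nu,\xi)$ is misranked. With equal weights its probability is $1/(d+2)$.

*Step 3: the case $d=1$.* Now $D$ is affine, and by (7.6) its slope is nonnegative. It is negative at $x_1$ or at $x_2$, hence at $x_1$. With weights $(\eta,1-2\eta,\eta)$, the misranked state has probability $1-2\eta$. Since $\eta>0$ can be arbitrarily small, the ranking error is one. ∎

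### 7.4 Proof of Theorem 3.2: the upper bound

By (3.1) and Proposition 4.1(i), truthful surveys of depth one exist, so $e(n,m)\le1$. We may therefore assume $d+2>22M^3$. Let $q$ be the largest integer with
$$(2q-1)(2M+1)\le d+1.\tag{7.7}$$
Then $q\ge3$.

Fix a prior $\mu$, and let $\mathcal C$ be the class of priors with the same moments as $\mu$ up to order $d+1$. All of them have the same linear functions $L_k$. We shall construct one vector of payoffs for the whole class.

Put $\pi(\omega)=\omega_1\cdots\omega_M$. Consider vectors $F=(F_1,\dots,F_M)$ of polynomials of degree at most $d$ that are divisible by $\pi$. Define the *slack* $g(F)\in\mathbb R^{M(M-1)}$ and the *reversal set* $B(F)$ by
$$g_{kj}(F)=E[L_k(F_k-F_j)]\qquad(k\ne j),$$
$$B(F)=\{\omega\in\Delta:\ (L_k-L_j)(F_k-F_j)<0\text{ at }\omega\text{ for some }k,j\}.$$
The slack is the same for all priors in $\mathcal C$. Call $F$ *good* if $\mu'(B(F))\le1/\lfloor q/3\rfloor$ for every $\mu'\in\mathcal C$.

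**Lemma 7.2** *For every nonzero vector $\alpha=(\alpha_{kj})_{k\neq j}$ with nonnegative entries, there is a good $F$ with $\alpha\cdot g(F)>0$.*

**Proof:** For a function $\Phi$ on $(0,\infty)$, put
$$G_\Phi(\omega)=\sum_{k\ne j}\alpha_{kj}L_k(\omega)\big[\Phi(L_k(\omega))-\Phi(L_j(\omega))\big].$$
Call a state $\omega$ of $\mu$ *active* if $G_\Phi(\omega)\ne0$ for some $\Phi$. Since
$$E[G_{\log}]=\sum_{k\ne j}\alpha_{kj}\,\mathrm{KL}(z_k\|z_j)>0,$$
there is an active state $\omega^*$ with $G_{\log}(\omega^*)>0$.

*Case 1: there are fewer than $q$ active states.* By Hermite interpolation, choose a polynomial $\Psi$ of degree at most $2M-1$ with $\Psi=\log$ and $\Psi'=1$ at each of the points $L_k(\omega^*)$. The divided difference
$$\Psi[u,v]=\frac{\Psi(u)-\Psi(v)}{u-v}$$
is a polynomial in $(u,v)$, equal to $\Psi'(u)$ when $u=v$. For all $k,j$, the function $\Psi[L_k,L_j]$ is positive at $\omega^*$, and hence near $\omega^*$. It is also bounded on $\Delta$. So for a large constant $K$,
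$$\Psi[L_k(\omega),L_j(\omega)]+K|\omega-\omega^*|^2>0\qquad\text{for all }\omega\in\Delta\text{ and all }k,j.\tag{7.8}$$

Let $w(\omega)$ be the product of $|\omega-\omega'|^2$ over the active states $\omega'\ne\omega^*$, and put
$$F_k=\pi w\,\big(\Psi(L_k)+K|\omega-\omega^*|^2L_k\big).$$
Its degree is at most $M+2(q-2)+(2M-1)$, which is at most $d$ by (7.7). By (7.8), $B(F)$ is empty, so $F$ is good.

In each state we have $F_k=\pi w\,\Phi_\omega(L_k)$, with $\Phi_\omega(u)=\Psi(u)+K|\omega-\omega^*|^2u$. Hence inactive states contribute nothing to $\alpha\cdot g(F)$. The active states other than $\omega^*$ contribute nothing either, because $w$ vanishes there. Therefore
$$\alpha\cdot g(F)=\mu(\omega^*)\,\pi(\omega^*)\,w(\omega^*)\,G_{\log}(\omega^*)>0.$$

*Case 2: there are at least $q$ active states.* The number $G_\Phi(\omega)$ is linear in $\Phi$, depends on at most $M$ values of $\Phi$, and vanishes for constant $\Phi$. So for
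$$\Phi(u)=\phi_1u+\dots+\phi_{M-1}u^{M-1}$$
and an active state $\omega$, it is a nonzero linear form in the coefficients. Choose positive coefficients at which none of these finitely many forms vanishes. Then $\Phi$ is increasing on $(0,\infty)$, and $G_\Phi\ne0$ in every active state.

The vectors $\pi(\omega)G_\Phi(\omega)\,\omega$ are distinct for distinct active states, because they are nonzero multiples of distinct probability vectors. So there is a linear function $h$ with positive coefficients such that
$$t(\omega)=\pi(\omega)\,h(\omega)\,G_\Phi(\omega)$$
takes distinct values at the active states. The polynomial $t$ has degree at most $2M+1$ and takes at least $q$ values under $\mu$. Let $t_i,\lambda_i$ be its quadrature from (A1). By (7.7), the moments of $t$ up to order $2q-1$ are the same under all priors in $\mathcal C$.

For a polynomial $w$ in one variable, of degree at most $2q-2$, put
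$$F_k=w(t)\,\pi h\,\Phi(L_k).$$
Its degree is at most $(2q-2)(2M+1)+2M\le d$. Moreover,
$$\alpha\cdot g(F)=E[t\,w(t)]=\sum_l\lambda_lt_lw(t_l),\qquad B(F)\subseteq\{w(t)<0\}.$$

If $t_q>0$, take $w(u)=\prod_{l<q}(u-t_l)^2$. The sum is then positive and $B(F)$ is empty.

Otherwise $t_l<0$ for all $l<q$. Among $\lfloor q/3\rfloor$ disjoint triples of consecutive nodes, choose one, $(t_{i-1},t_i,t_{i+1})$, of total weight at most $1/\lfloor q/3\rfloor$. Take
$$w(u)=(u-t_{i-1})(u-t_{i+1})\prod_{|l-i|>1}(u-t_l)^2.$$
The sum equals $\lambda_it_iw(t_i)$, which is positive because $t_i$ and $w(t_i)$ are both negative. The polynomial $w$ is negative only between $t_{i-1}$ and $t_{i+1}$, so $F$ is good by (6.1). ∎

We now finish the proof. The convex cone generated by the slacks of the good vectors meets the open positive orthant. Otherwise, a separating hyperplane would give a nonzero $\alpha\ge0$ with $\alpha\cdot g(F)\le0$ for all good $F$, contrary to Lemma 7.2.

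By Carathéodory's theorem, some nonnegative combination $F^*$ of at most $M(M-1)$ good vectors has all its slacks positive. The set $B(F^*)$ lies in the union of their reversal sets. Put
$$F_k=F_k^*+\kappa\pi L_k,$$
with $\kappa>0$ so small that the slacks stay positive. Then (2.2) holds for every prior in $\mathcal C$. Outside $B(F^*)$, the inequality $L_k>L_j$ implies $F_k>F_j$.

For $q\ge3$ we have $\lfloor q/3\rfloor\ge(2q+1)/11$, and the maximality of $q$ gives $(2q+1)(2M+1)\ge d+2$. So under every prior in $\mathcal C$, the misranked states have probability at most
$$\frac{M(M-1)}{\lfloor q/3\rfloor}\le\frac{11M(M-1)(2M+1)}{d+2}\le\frac{22M^3}{d+2}.$$

Choose such an $F$ for each class $\mathcal C$. Apply Proposition 4.1(ii) with $d$ in place of $m$, $n_0=M$ and $\mathcal E=\{(1,\dots,M)\}$, so that $W=\pi$. The resulting survey is truthful and uses the $d$-forecast questionnaire. Since $d\le m$, it has depth $m$. ∎

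### 7.5 Proof of Theorem 3.3: the upper bound

Let $d=\lceil\log(6/\varepsilon)/\log\rho\rceil$ and $\gamma=1/C_d\big(\frac{b+a}{b-a}\big)$. By (A3), $\gamma\le\varepsilon/3$. Let $P$ be a polynomial with
$$uP'(u)=1-\gamma\,C_d\Big(\frac{b+a-2u}{b-a}\Big).$$
Such a $P$ exists and has degree $d$, because the right-hand side vanishes at $u=0$. On $[a,b]$ we have $|P'(u)-1/u|\le\gamma/u$. So $P$ is strictly increasing there, and the payoffs $F_k=P(L_k)$ have the right order at every prior in $\mathcal P(\varepsilon)$. Integration gives, in every state,
$$\big|F_k-F_j-\log(L_k/L_j)\big|\le\gamma\,\big|\log(L_k/L_j)\big|.\tag{7.9}$$

Write $\mathrm{KL}=\mathrm{KL}(z_k\|z_j)$ and $\mathrm{TV}=\mathrm{TV}(z_k,z_j)$. Since $\log u\le u-1$,
$$E\big[L_k|\log(L_k/L_j)|\big]=\mathrm{KL}+2E\big[L_k(\log(L_j/L_k))^+\big]\le\mathrm{KL}+2\,\mathrm{TV}.$$
By (7.9) and Pinsker's inequality,
$$E[L_k(F_k-F_j)]\ge(1-\gamma)\mathrm{KL}-2\gamma\,\mathrm{TV}\ge2\,\mathrm{TV}\big((1-\gamma)\mathrm{TV}-\gamma\big)>0.$$
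The polynomials $F_k$ depend on the prior only through $s$. Proposition 4.1(i), with $\theta=s$ and $n=d+1$, gives the required survey. ∎

**Proof of Corollary 3.1:** The likelihood ratios lie in $[a,b]=[\delta,1/\delta]$. Construct $P$ as above, with $d=\lceil\log(12/\varepsilon)/\log\rho\rceil$, so that $\gamma\le\varepsilon/6$. Let $n_0$ be the least integer with $M(1-\delta)^{n_0}\le\varepsilon/6$. Let $W(\omega)$ be the probability that all types appear among $n_0$ peers. In every state $1-\varepsilon/6\le W\le1$.

The payoffs $F_k=WP(L_k)$ have the right order, and they satisfy (7.9) with $\varepsilon/3$ in place of $\gamma$. So they satisfy (2.2). Apply Proposition 4.1(ii) with $m=1$ and $n=1+n_0+d$. ∎

### 7.6 Proof of Theorem 3.3: the lower bound

Fix $a<a'<1<b'<b$. Let $\rho'$ be defined from $a',b'$ as $\rho$ is from $a,b$, and let $h=\min(a'-a,\,b-b')$. For each $d\ge1$ we construct a prior in $\mathcal P(c'd^{-6}\rho'^{-d})$, with $c'>0$ independent of $d$, at which no survey with at most $d+1$ respondents is truthful and ranks by posteriors. It follows that
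$$\liminf_{\varepsilon\to0}\frac{n^*(\varepsilon)}{\log(1/\varepsilon)}\ge\frac1{\log\rho'},$$
and letting $a'\to a$ and $b'\to b$ proves the theorem. We work in the coordinates $x=L_1$ and $v=L_1-L_2$.

*Step 1: a law for $(x,v)$.* Let $x_0<\dots<x_d$ be the alternation points of $C_d$, transferred affinely to $[a',b']$. Let $\ell_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these nodes. Then
$$\sum_i\ell_i=1,\qquad\sum_i\ell_ix_iR(x_i)=0\quad\text{whenever }\deg R\le d-1.\tag{7.10}$$
The $\ell_i$ alternate in sign, since $0<a'$. Interpolating the Chebyshev polynomial therefore gives
$$H:=\sum_i|\ell_i|=C_d\Big(\frac{b'+a'}{b'-a'}\Big)\in[1,\rho'^d].$$
Put
$$J=16d^2,\qquad\tau=\frac{a'h}{b'HJ^3}\le\frac hJ,\qquad Q=[a',b']\times[-h,\tau].$$
Let $\Gamma$ be the grid of the $J^2$ points $\big(a'+i(b'-a')/J,\,-jh/J\big)$, $1\le i,j\le J$. For a small constant $c>0$, define a law $\nu_0$ on $Q$ by placing

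- mass $c|\ell_i|/H$ at $(x_i,v_i)$, where $v_i=\tau\,\mathrm{sign}(\ell_i)$;
- mass $c\tau/(HJ^2|v|)$ at each point $(x,v)\in\Gamma$;
- the remaining mass at $(a',0)$ and $(b',0)$, divided so that $E_{\nu_0}[x]=1$.

The first two groups have total mass at most $2c$. So we can fix $c$, depending only on $a'$ and $b'$, such that the last division is possible and gives each of the two points mass at least $c$. By (7.10),
$$E_{\nu_0}[v]=\frac{c\tau}H\Big(\sum_i\ell_i-1\Big)=0.$$

*Step 2: if $D(x,v)$ is a nonzero polynomial of degree at most $d$ and $vD\ge0$ on $Q$, then $E_{\nu_0}[xD]<0$.* By continuity $D(x,0)=0$. So $D=vR$, where $R$ is nonzero, nonnegative on $Q$, and of degree at most $d-1$. Let $\|\cdot\|$ be the supremum norm on $Q$. Using (7.10),
$$\frac H{c\tau}E_{\nu_0}[xD]=\sum_i\ell_ix_i\big(R(x_i,v_i)-R(x_i,0)\big)-\frac1{J^2}\sum_{(x,v)\in\Gamma}xR(x,v).\tag{7.11}$$
Markov's inequality gives, on $Q$,
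$$|\partial_xR|\le\frac{J\|R\|}{8(b'-a')},\qquad|\partial_vR|\le\frac{J\|R\|}{8h}.$$
Hence the first sum in (7.11) is at most
$$Hb'\tau\,\frac{J\|R\|}{8h}=\frac{a'\|R\|}{8J^2}.$$
Every point of $Q$ is within $(b'-a')/J$ horizontally and $2h/J$ vertically of a point of $\Gamma$. So $R\ge\|R\|/2$ at some point of $\Gamma$, and the term subtracted in (7.11) is at least $a'\|R\|/(2J^2)$. This proves the claim.

*Step 3: finitely many states suffice.* Consider polynomials $D$ of degree at most $d$ with $\|D\|=1$. Those with $E_{\nu_0}[xD]\ge0$ form a compact set. By Step 2, each of them has $vD<0$ at some point of $Q$, and this is an open condition on $D$. So there is a finite set $S\subset Q$ such that each of them has $vD<0$ somewhere on $S$. Add the four corners of $Q$ to $S$.

By compactness again, $E_{\nu_0}[xD]$ is bounded above by a negative constant on the set of normalized $D$ with $vD\ge0$ on $S$. Since $(1,0)$ is interior to $Q$, there is a law $\nu_1$ with support $S$ and mean $(1,0)$. Put $\nu=(1-\zeta)\nu_0+\zeta\nu_1$. For small $\zeta\in(0,1/2)$,
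$$E_\nu[xD]\le0\quad\text{whenever }\deg D\le d\text{ and }vD\ge0\text{ on }S.\tag{7.12}$$

*Step 4: the prior.* Apply (7.1) to $(X,Y)=(x,x-v)$ under $\nu$. Choose $\beta$ and the $\beta_k$ independently of $d$, with $2\beta b\le\min(1-a,\,b-1)$. Then all likelihood ratios lie in $[a,b]$, and
$$\mathrm{TV}(z_1,z_2)=\tfrac12E_\nu|v|\ge c\tau/4.$$
The state $(b',0)$ has probability at least $c/2$. In it $L_1=L_2=b'$ and $L_k=1-2\beta_k(b'-1)$ for $k\ge3$. So every other pair of posteriors is separated by a positive amount independent of $d$. Since $\tau$ is at least a constant multiple of $d^{-6}\rho'^{-d}$, the prior lies in $\mathcal P(c'd^{-6}\rho'^{-d})$ for a suitable $c'$.

Suppose a survey with at most $d+1$ respondents ranks by posteriors at this prior. Then $D=F_1-F_2$ is a polynomial in $(x,v)$ of degree at most $d$, with $vD\ge0$ on $S$. By (7.12), $E[L_1(F_1-F_2)]\le0$. So (2.2) fails, and the survey is not truthful at this prior. ∎

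## References

Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M. and Waggoner, B. (2026). Sample complexity of peer prediction. arXiv:2608.16838.

Bernardo, J. M. (1979). Expected information as expected utility. *Annals of Statistics* 7, 686–690.

Cvitanić, J., Prelec, D., Radas, S. and Šikić, H. (2020). Incentive-compatible surveys via posterior probabilities. *Teoriya Veroyatnostei i ee Primeneniya* 65, 368–408. (Statement numbers refer to the preprint.)

Cvitanić, J., Prelec, D., Riley, B. and Tereick, B. (2019). Honesty via choice-matching. *American Economic Review: Insights* 1, 179–192.

DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics* 30, 80–101.

Faltings, B., Jurca, R. and Radanovic, G. (2017). Peer Truth Serum: incentives for crowdsourcing measurements and opinions. arXiv:1704.05269.

Frongillo, R., Kimpara, D. and Waggoner, B. (2022). Proper losses for discrete generative models. arXiv:2211.03761.

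Kong, Y. and Schoenebeck, G. (2018a). Equilibrium selection in information elicitation without verification via information monotonicity. *Proceedings of ITCS*.

Kong, Y. and Schoenebeck, G. (2018b). Eliciting expertise without verification. arXiv:1802.08312.

Miller, N., Resnick, P. and Zeckhauser, R. (2005). Eliciting informative feedback: the peer-prediction method. *Management Science* 51, 1359–1373.

Prelec, D. (2004). A Bayesian Truth Serum for subjective data. *Science* 306, 462–466.

Radanovic, G. and Faltings, B. (2014). Incentives for truthful information elicitation of continuous signals. *Proceedings of AAAI*.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Robertson, Z. (2026). Mutual evaluation and supervision without peers. arXiv:2609.20789.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783–801.

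Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Witkowski, J. and Parkes, D. C. (2012). A robust Bayesian Truth Serum for small populations. *Proceedings of AAAI*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.
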